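# Dimension-Free Pathwise Derivatives for Smooth Densities with Bounded Tilted Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the transport equation by Monte Carlo for a class of unnormalized densities that need not be log-concave. We assume that the log density has a bounded Hessian, that its Gaussian tilts have uniformly bounded covariance, and that these tilts can be sampled exactly.

First, for any Lipschitz score, we construct an unbiased pathwise estimator that evaluates the gradient of the test function once. Its total variance, relative to the mean square of that gradient, is bounded independently of the dimension and of the number of parameters. So is the expected number of samples and Hessian-vector products it uses. Both bounds are exponential in the product of the Hessian and covariance bounds. Conversely, a pathwise variance bound that holds uniformly over the tilts forces the covariance bound.

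Second, we treat mixtures of Normal distributions with shared covariance and exponentially many components, whose weights form a pairwise Markov random field. For ferromagnetic Ising weights on $N$ sites with bounded degree, couplings, fields and component separation, bounded zero-field susceptibility gives size-independent relative variance in expected time $\mathcal O(N\log^2N)$. If the susceptibility is unbounded, no pathwise estimator has such variance at zero field.

## 1 Introduction

Many learning problems call for the gradient of an expectation

$$\mathcal L=\mathbb E_{q_\theta(z)}[f(z)],\qquad z\in\mathbb R^D,\ \theta\in\mathbb R^P. \tag{1}$$

Jankowiak and Obermeyer [1] and Jankowiak and Karaletsos [2] approach this through the transport equation

$$\partial_{\theta_\alpha}q_\theta+\nabla_z\cdot(q_\theta v^{\alpha})=0. \tag{2}$$

Each well-behaved solution gives an unbiased pathwise estimator $\nabla f\cdot v^\alpha$ of $\partial_{\theta_\alpha}\mathcal L$.

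The appeal of such estimators is clearest for the mean of a Normal distribution. There the estimator $G$ of the whole gradient is $\nabla f(z)$ itself, so that

$$\mathbb E|G|^2\le C\,\mathbb E|\nabla f(z)|^2 \tag{3}$$

with $C$ independent of $D$ and $P$. The score function estimator loses a factor of $D$ on the same problem.

The velocity fields of [2] are closed-form expressions for elliptical distributions and for mixtures whose components can be listed. Its authors name the solution of Eqn. 2 for arbitrary families as a limitation of the approach. The difficulty is acute for an energy-based model

$$q_\theta(z)\propto e^{-U_\theta(z)},$$

where even the source term of Eqn. 2 involves an unknown normalizing constant. For which of these distributions can Eqn. 3 be achieved, and at what cost?

Our answer is in terms of the Gaussian tilts

$$q^{t,h}(z)\propto q(z)\,e^{h\cdot z-t|z|^2/2},\qquad t>0,\ h\in\mathbb R^D, \tag{4}$$

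which are the posteriors of $z$ given an observation with Gaussian noise. We make two contributions.

The first is a general estimator. Suppose that $\nabla^2U$ is bounded, the score is Lipschitz, and the tilts have uniformly bounded covariance. We achieve Eqn. 3 with an expected number of exact tilted samples and Hessian-vector products that does not depend on $D$ or $P$ (Theorems 1 and 2). In this sense, differentiating costs a constant multiple of sampling. The covariance condition is also necessary if Eqn. 3 is to hold uniformly over the tilts.

The second concerns mixtures with $K^N$ components whose weights form a graphical model. Under an analogous covariance condition, we extend the mixture weight derivatives of [2] to this setting (Theorem 3). For ferromagnetic Ising weights on a lattice, the result holds at every temperature above the critical one.

Sec. 2 collects background. Sec. 3 constructs the general estimator and Sec. 4 treats mixtures. Sec. 5 discusses earlier work, Sec. 6 gives examples, and Sec. 7 describes limitations. All proofs are in the supplementary materials.

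## 2 Background

We fix $\theta$ and drop it from the notation. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\operatorname{Var}(G)=\mathbb E|G-\mathbb EG|^2$. A *test function* is a $C^1$ function with bounded gradient.

### 2.1 Score Function Estimator

Let $s(z)=-\nabla_\theta U_\theta(z)$, which is the score up to an additive constant. We assume that Eqn. 1 may be differentiated under the integral, so that

$$\nabla_\theta\mathcal L=\operatorname{Cov}(s,f). \tag{5}$$

Estimating this covariance directly is expensive in high dimensions. For $q=\mathcal N(0,I)$, $s=z$ and $f=z_1$, the estimator $fs$ has variance $D+1$.

### 2.2 Random Velocity Fields

A *random velocity field* is a random $P\times D$ matrix $V$ whose joint law with $z\sim q$ does not depend on $f$, and which satisfies

$$\mathbb E[V\nabla f(z)]=\operatorname{Cov}(s,f)$$

for every test function. The rows of $\mathbb E[V\mid z]$ are then weak solutions of Eqn. 2. By a *pathwise estimator* we mean an estimator of the form $V\nabla f(z)$.

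### 2.3 The Föllmer Process

Draw $z\sim q$ and let $(X_u)_{0\le u\le1}$ be a Brownian bridge from $0$ to $z$. This is the Föllmer process [3], and it is Markov. For $0<u<1$, the law of $z$ given $X_u=y$ is the tilt

$$q_{u,y}:=q^{t,h},\qquad t=\frac{u}{1-u},\quad h=\frac{y}{1-u}.$$

One tilted sample therefore simulates a transition of $X$ exactly. We write $\mathrm{Step}(u,y,\tau)$ for the following operation: draw $z'\sim q_{u,y}$ and return the value at time $\tau$ of a Brownian bridge from $(u,y)$ to $(1,z')$.

The Jacobian of the drift of $X$ is the symmetric matrix

$$A_u(y)=\frac{\operatorname{Cov}(q_{u,y})}{(1-u)^2}-\frac{I}{1-u}\quad(u<1),\qquad A_1(y)=I-\nabla^2U(y). \tag{6}$$

**Assumption 1.** The potential $U$ is $C^2$ and $q$ has a finite second moment. We are given a nonincreasing function $a:[0,1]\to(0,\infty)$ such that $\|A_u(y)\|\le a(u)$ for all $u\in(0,1]$ and all $y$.

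Theorem 2 derives this assumption from bounds on the Hessian and the tilted covariances. Define

$$\Lambda(u)=\int_u^1a(\tau)\,d\tau,\qquad \Lambda=\Lambda(0),\qquad \Gamma=\int_0^1e^{2\Lambda(u)}du\le e^{2\Lambda}.$$

Let $M_u$ be the time-ordered exponential

$$M_u=I+\sum_{k\ge1}\int_{u<\tau_1<\dots<\tau_k<1}A_{\tau_1}(X_{\tau_1})\cdots A_{\tau_k}(X_{\tau_k})\,d\tau .$$

The next identities are known from stochastic localization (see Sec. 5).

**Lemma 1.** *Let Assumption 1 hold, and let $f$ and the coordinates of $s$ be test functions. Put $F_u(y)=\mathbb E[f(X_1)\mid X_u=y]$ and $S_u(y)=\mathbb E[s(X_1)\mid X_u=y]$. Write $\partial S_u$ for the Jacobian in $y$. For $0<u<u'\le1$,*

$$\nabla F_u(y)=\mathbb E[M_u\nabla f(X_1)\mid X_u=y], \tag{7}$$

$$A_u(y)=\mathbb E\Big[A_{u'}(X_{u'})+\int_u^{u'}A_\tau(X_\tau)^2\,d\tau\ \Big|\ X_u=y\Big], \tag{8}$$

$$\operatorname{Cov}(s,f)=\int_0^1\mathbb E\big[\partial S_u(X_u)\,\nabla F_u(X_u)\big]\,du. \tag{9}$$

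## 3 Branching Velocity Fields

Eqns. 7 and 9 describe a bounded velocity field. We cannot evaluate it, because the matrices $A_u$ are intractable. Replacing the covariance in Eqn. 6 by a sample covariance would bring back the factor of $D$.

We estimate $A_u$ in a different way. An *oracle call* will mean one exact draw from a tilt (Eqn. 4) or one product $\nabla^2U(y)w$. We treat the sampling of scalar times from densities determined by $a$ as a unit-cost operation.

### 3.1 Estimating the drift Jacobian

For a random matrix $\hat A$ define

$$\|\hat A\|_*^2=\sup_{|w|=1}\mathbb E|\hat Aw|^2.$$

This norm has two properties, neither of which involves the dimension. It is submultiplicative over independent factors. And the average $\bar A$ of $m$ independent copies satisfies

$$\|\bar A\|_*^2\le\left(1-\tfrac1m\right)\|\mathbb E\hat A\|^2+\tfrac1m\|\hat A\|_*^2. \tag{10}$$

The Riccati equation, Eqn. 8, expresses $A_u$ through its values at later times, and $A_1$ can be applied exactly. We estimate the square in Eqn. 8 by a product of two independent recursive calls.

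On its own, this recursion gives a second moment bound that blows up after a short time. However, the *mean* of every recursive call is known to have norm at most $a$. By Eqn. 10, averaging a few copies pulls the second moment back toward that value. Algorithm 1 averages each time $\Lambda(u)$ crosses a multiple of $1/8$.

> **Algorithm 1: the product $\hat A(u,y)w$.** Every call uses fresh randomness.
>
> 1. If $u=1$, return $w-\nabla^2U(y)w$.
> 2. Let $u'>u$ solve $\Lambda(u')=(\lceil8\Lambda(u)\rceil-1)/8$. Put $\ell=\Lambda(u)-\Lambda(u')\le1/8$.
> 3. Draw $Y=\mathrm{Step}(u,y,u')$. Let $T_1$ be the average of three calls $\hat A(u',Y)w$.
> 4. With probability $3/4$ set $T_2=0$. Otherwise draw $\tau\in(u,u')$ with density $a/\ell$, draw $Y'=\mathrm{Step}(u,y,\tau)$, and make two calls to form
> $$T_2=\frac{4\ell}{a(\tau)}\,\hat A(\tau,Y')\big(\hat A(\tau,Y')w\big).$$
> 5. Return $T_1+T_2$.

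No random choice depends on $w$. The algorithm therefore applies a random matrix $\hat A(u,y)$, which is never formed.

**Lemma 2.** *Under Assumption 1, Algorithm 1 terminates almost surely. For all $u\in(0,1]$ and all $y$,*

$$\mathbb E\hat A(u,y)=A_u(y),\qquad\|\hat A(u,y)\|_*\le2a(u).$$

*The expected number of oracle calls is at most $9\cdot6^{8\Lambda}$.*

### 3.2 Assembling the velocity field

We now follow Eqn. 9. The vector $\nabla f(z)$ is carried back along one bridge to a random time $u$, and then forward along a second bridge to a new sample $z'$.

> **Algorithm 2: the product $Vw$, given $z$ and $\varepsilon\in(0,1]$.**
>
> 1. Put $n=8\Lambda/\varepsilon$. Draw $u\in(0,1)$ with density $e^{2\Lambda(u)}/\Gamma$.
> 2. Draw independent Poisson processes $\tau_1<\dots<\tau_k$ and $\tau'_1<\dots<\tau'_l$ on $(u,1)$, each with intensity $na(\tau)$.
> 3. Let $X$ be a Brownian bridge from $(0,0)$ to $(1,z)$. Draw $z'\sim q_{u,X_u}$ and let $X'$ be a bridge from $(u,X_u)$ to $(1,z')$. The bridges are sampled only at the times above.
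> 4. With independent calls to Algorithm 1, let
> $$H_i=I+\frac{\hat A(\tau_i,X_{\tau_i})}{na(\tau_i)},\qquad H_i'=I+\frac{\hat A(\tau'_i,X'_{\tau'_i})}{na(\tau'_i)}.$$
> 5. Return $Vw=\Gamma e^{-2\Lambda(u)}\;\partial s(z')\,H'_l\cdots H'_1\,H_1\cdots H_k\,w$.

**Theorem 1.** *Let Assumption 1 hold, and let $s$ be $C^1$ with $\|\partial s\|\le B$ everywhere. If $z\sim q$, the matrix $V$ of Algorithm 2 is a random velocity field. For every $z$ and $w$,*

$$\mathbb E\big[|Vw|^2\mid z\big]\le e^{\varepsilon}\Gamma^2B^2|w|^2. \tag{11}$$

*Hence $G=V\nabla f(z)$ is unbiased and satisfies Eqn. 3 with $C=e^\varepsilon\Gamma^2B^2$.*

*Computing $G$ takes one evaluation of $\nabla f$, one product with $\partial s$, and at most $1+200e^{15\Lambda}/\varepsilon$ oracle calls in expectation. The remaining work is $\mathcal O(D)$ per call.*

The left side of Eqn. 11 is summed over all $P$ parameters, while $B$ is only an operator norm. For example, $B=1$ for the $D$ parameters $h$ in Eqn. 4.

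### 3.3 Bounded covariance is necessary and sufficient

The following lower bound applies to every pathwise estimator, whatever its cost.

**Proposition 1.** *Suppose that $z$ has a density and that $z$ and $s$ are square integrable. If a random velocity field satisfies $\operatorname{Var}(V\nabla f)\le C\,\mathbb E|\nabla f|^2$ for all test functions, then $C\ge\frac12\|\operatorname{Cov}(s,z)\|^2$.*

**Theorem 2.** *Let $U$ be $C^2$ with $\|\nabla^2U\|\le1$, and put*

$$\chi=\sup_{t>0,\,h}\|\operatorname{Cov}(q^{t,h})\|.$$

*(i) If $\chi<\infty$, Assumption 1 holds with $a\equiv16\chi$.*

*(ii) Let $C(q)$ be the infimum of the constants $C$ such that every tilt with $0<t\le3$ has a pathwise estimator for $\nabla_h$ whose variance is at most $C\,\mathbb E|\nabla f|^2$ for all test functions. Then*

$$\tfrac12\chi^2\le C(q)\le e^{256\chi}.$$

A general Hessian bound $L$ reduces to this case by rescaling $z$, which replaces $\chi$ by $L\chi$. Along any sequence of such densities, in any dimensions, $C(q)$ is bounded exactly when $\chi$ is. When it is bounded, Algorithm 2 achieves Eqn. 3 with a bounded expected number of oracle calls.

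## 4 Pathwise Derivatives for Mixtures with Exponentially Many Components

Take a graph with $N$ vertices, edge set $E$ and maximum degree $\Delta\ge1$. Vertex $i$ carries a one-hot label $x_i\in\{e_1,\dots,e_K\}$ and a vector $z_i\in\mathbb R^d$. The labels have law

$$\pi_{h,\Theta}(x)\propto\exp\Big(\sum_ih_i\cdot x_i+\sum_{ij\in E}x_i^\top\Theta_{ij}x_j\Big). \tag{12}$$

Given $x$, the $z_i$ are independent, with $z_i\sim\mathcal N(\mu_{ik},I)$ when $x_i=e_k$. Thus $z$ is a mixture of $K^N$ Normal distributions with shared covariance. Applying the formulas of [2] directly would take time exponential in $N$.

### 4.1 Derivatives for the potentials

We introduce an auxiliary continuous variable given which the sites are independent. The pairwise velocity fields of [2] then handle each site, and Theorem 1 handles the auxiliary variable.

**Theorem 3.** *Let $J,\chi>0$. Suppose that $\|\Theta_{ij}\|\le J$ and $|\mu_{ik}-\mu_{il}|\le\delta$ throughout, and that $\|\operatorname{Cov}(\pi_{h',\beta\Theta})\|\le\chi$ for all $h'$ and all $\beta\in[0,1]$. Put $\Lambda=2\Delta J\chi$. There is an unbiased pathwise estimator $G$ of $\nabla_{(h,\Theta)}\mathbb E f(z)$ with*

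$$\mathbb E|G|^2\le2\pi K^3(1+2\Delta)\,e^{\delta^2/4+4\Lambda}\;\mathbb E|\nabla f|^2 .$$

*Given a sample $(x,z)$, it evaluates $\nabla f$ once. In expectation it draws at most $1+200e^{15\Lambda}$ exact samples from models $\pi_{h',\beta\Theta}$. For fixed $K,d,\Delta,\Lambda$, the remaining expected work is $\mathcal O(N)$.*

### 4.2 Ferromagnetic Ising weights

In this case the covariance condition reduces to a single number, and the sampler can be implemented. Let $\sigma\in\{\pm1\}^N$ have law proportional to

$$\exp\Big(\sum_ih_i\sigma_i+\sum_{ij\in E}J_{ij}\sigma_i\sigma_j\Big),\qquad 0\le J_{ij}\le J,$$

and let $z\mid\sigma\sim\mathcal N(\rho\sigma,I)$ with $\rho>0$. Let $\chi_0$ be the zero-field susceptibility, by which we mean $\|\operatorname{Cov}(\sigma)\|$ at $h=0$.

**Corollary 1.** *(i) For every $h$, there is an unbiased pathwise estimator of the gradient with respect to all fields and couplings that satisfies Eqn. 3, with $C$ depending only on $\Delta,J,\rho,\chi_0$. Given fixed upper bounds on these quantities and on $\max_i|h_i|$, it runs in expected time $\mathcal O(N\log^2N)$ in real arithmetic, plus one evaluation of $\nabla f$. This includes all sampling.*

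*(ii) At $h=0$, any pathwise estimator of this gradient whose variance is at most $C\,\mathbb E|\nabla f|^2$ for all test functions has $C\ge\rho^2\chi_0^2/2$.*

For the nearest-neighbor model on boxes of a cubic lattice, $\chi_0$ is bounded at every temperature above the critical one [4]. Part (i) therefore covers the whole high-temperature phase.

## 5 Related Work

The transport equation formulation is due to [1, 2], and we reuse the pairwise mixture fields of [2]. Parmas and Sugiyama [5] place pathwise and score function estimators in a common family. Graves [6] and Figurnov et al. [7] obtain multivariate pathwise derivatives from conditional distribution functions, which are generally unavailable for energy-based models.

The work closest to ours in aim is that of Albergo and Kanwar [8], who estimate flow fields by differentiating Langevin trajectories with shared noise. Such derivatives behave well when nearby trajectories contract. Sec. 6.3 gives a density covered by our results for which their second moment grows exponentially. Ni [9] damps unstable derivatives and compensates with a likelihood ratio term that involves the value of $f$.

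The analysis behind Lemma 1 is not new. It comes from stochastic localization [10, 11] and the Polchinski flow [12]. Mikulincer and Shenfeld [13] use bounds on $A_u$ to show that the Föllmer process defines a Lipschitz transport map, so the *existence* of a bounded velocity field is implicit in that literature. Bauerschmidt and Dagallier [14] combine the Polchinski flow with the inequality of Ding, Song and Sun [15] to prove log-Sobolev inequalities up to the critical temperature. We use that inequality in the same way. The auxiliary variable in Sec. 4 is the Hubbard–Stratonovich transformation, used for sampling in [16].

Branching representations of nonlinear equations are developed in [17], nested averaging for such equations in [18], and Poisson estimators of exponentials in [19]. Our contribution is to apply these devices to the matrix equation Eqn. 8 in the norm $\|\cdot\|_*$, where the a priori bound on the solution takes the place of a short-time condition. To our knowledge, this is the first unbiased gradient estimator whose variance and oracle cost are both dimension-free under a covariance condition, without convexity or a contractive coupling.

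## 6 Examples

### 6.1 Strongly log-concave densities

Let $\alpha I\preceq\nabla^2U\preceq I$ with $0<\alpha<1$. The Cramér–Rao and Brascamp–Lieb inequalities give

$$(1+t)^{-1}I\preceq\operatorname{Cov}(q^{t,h})\preceq(\alpha+t)^{-1}I.$$

We may therefore take $a(u)=(1-\alpha)/(\alpha+(1-\alpha)u)$, so that $\Lambda=\log(1/\alpha)$ and $\Gamma=1/\alpha$. The number of oracle calls is polynomial in the condition number.

For $q=\mathcal N(0,I/\alpha)$, $s=z$ and $f=z_1$, the true gradient has norm $1/\alpha$. The constant in Eqn. 11 is thus optimal here up to the factor $e^\varepsilon$.

### 6.2 Two separated modes

For $q=\frac12\mathcal N(\rho,1)+\frac12\mathcal N(-\rho,1)$ we have $A_u(y)=\rho^2\operatorname{sech}^2(\rho y)$, so we may take $\Lambda=\rho^2$. With $s=z$, every pathwise estimator has variance constant at least $\Lambda e^\Lambda$ (Sec. F). Exponential dependence of the variance on $\Lambda$ is therefore unavoidable.

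### 6.3 An oscillating potential

Let $U(z)=\sum_i(z_i^2/2+\cos kz_i)$. For each fixed $k$, Theorem 2 applies after rescaling, with constants independent of $D$. For large $k$, however, the derivative of a stationary Langevin trajectory with respect to its starting point has exponentially growing second moment (Sec. F).

## 7 Discussion

For densities with a bounded Hessian, bounded tilted covariance determines whether dimension-free pathwise derivatives exist uniformly over the tilts. It also lets us compute them from a bounded expected number of tilted samples.

The results are theoretical, and we report no experiments. The factor $e^{15\Lambda}$ is large and has not been optimized. Outside Corollary 1 we assume exact samplers. If each draw instead has total variation error at most $\eta$, a coupling shows that the law of the output changes by at most $\eta$ times the expected number of draws, but exact unbiasedness is lost.

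Two questions seem most pressing. One is whether the bound on $A_u(y)$ is needed only for typical $y$. The other is how much of the averaging could be replaced by a learned approximation of $A_u$, used as a control variate in the spirit of the adaptive fields of [2].

---

## A Supplementary Materials: Overview

Sec. B proves Lemma 1. Sec. C proves Lemma 2 and Theorem 1. Sec. D proves Proposition 1 and Theorem 2. Sec. E treats mixtures, and Sec. F verifies the examples.

## B The Föllmer Process

Let $\phi_v$ be the density of $\mathcal N(0,vI)$. Put $r_1=q/\phi_1$ and, for $0<u<1$,

$$r_u(y)=\int r_1(z)\,\phi_{1-u}(z-y)\,dz .$$

As a function of $z$, the integrand is proportional to $q_{u,y}(z)$, which is $q$ times a Gaussian factor. Hence $r_u(y)$ and $F_u(y)$ are finite and smooth on $(0,1)\times\mathbb R^D$.

Let $b_u=\nabla\log r_u$. Differentiating the kernel twice shows that the Jacobian of $b_u$ is the matrix $A_u$ of Eqn. 6. In particular every $b_u$ is $a(0)$-Lipschitz. Differentiating the kernel once and integrating by parts gives

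$$b_u(y)=\mathbb E_{q_{u,y}}[b_1(z)]. \tag{13}$$

Since $\log r_1$ grows at most quadratically, dominated convergence shows that $b$ is continuous up to $u=1$.

The law of $X$ has density $r_1(X_1)$ with respect to Wiener measure, so $X$ is a Doob transform of Brownian motion. Started from $(u,y)$, it solves

$$dX_\tau=b_\tau(X_\tau)\,d\tau+dW_\tau$$

for a Brownian motion $W$. The drift is Lipschitz, so the solution is strong and unique.

**Eqn. 7.** Fix the path $W$. The solution is differentiable in $y$, and its Jacobian solves $\partial_\tau\mathcal J_\tau=A_\tau(X_\tau)\mathcal J_\tau$ with $\mathcal J_u=I$. Since $A$ is symmetric, $\mathcal J_1^\top=M_u$. We have $\|M_u\|\le e^{\Lambda}$ and $\nabla f$ is bounded, so we may differentiate $\mathbb Ef(X_1)$ under the expectation. This gives Eqn. 7.

**Eqn. 8.** The definition of $M$ gives

$$M_u=M_{u'}+\int_u^{u'}A_\tau(X_\tau)M_\tau\,d\tau .$$

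Multiply by $\nabla f(X_1)$, and use the Markov property and Eqn. 7:

$$\nabla F_u(y)=\mathbb E\Big[\nabla F_{u'}(X_{u'})+\int_u^{u'}A_\tau(X_\tau)\nabla F_\tau(X_\tau)\,d\tau\ \Big|\ X_u=y\Big].$$

Take $f$ to be the $j$th coordinate of $b_1$, which is a test function. By Eqn. 13, $\nabla F_\tau=A_\tau e_j$. The display is then the $j$th column of Eqn. 8.

**Eqn. 9.** The process $F_u(X_u)$ is the martingale of conditional expectations of $f(X_1)\in L^2$. It converges in $L^2$ to $f(X_1)$ as $u\uparrow1$. It converges in $L^2$ to $\mathbb Ef$ as $u\downarrow0$, by Blumenthal's zero-one law and absolute continuity with respect to Wiener measure. Itô's formula gives

$$f(X_1)-\mathbb Ef=\int_0^1\nabla F_u(X_u)\cdot dW_u .$$

The same holds for each coordinate of $s$, and Itô's isometry gives Eqn. 9. ∎

## C Branching Velocity Fields

### C.1 Proof of Lemma 2

Call $k=\lceil8\Lambda(u)\rceil$ the level of $u$. We use induction on $k$. At level $0$ we have $u=1$, and the algorithm is exact.

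Let $k\ge1$. The calls in step 3 have level $k-1$ and the calls in step 4 have level $k$. The level-$k$ calls form a Galton–Watson tree in which a node has two children with probability $1/4$ and none otherwise. This tree is almost surely finite and has expected size $2$. Together with the induction hypothesis, this proves termination.

Let $\hat A^{(j)}$ be the matrix obtained by replacing the calls at depth $j$ of this tree with the exact matrix $A$. We claim that for all $u$ of level $k$ and all $y$,

$$\mathbb E\hat A^{(j)}(u,y)=A_u(y),\qquad\|\hat A^{(j)}(u,y)\|_*\le2a(u). \tag{14}$$

For $j=0$ this is Assumption 1. Suppose it holds for $j$, and fix a unit vector $w$. Then $\hat A^{(j+1)}w=T_1+T_2$, where $T_2$ uses two copies of $\hat A^{(j)}$ that are independent given $(\tau,Y')$.

By the hypothesis at level $k-1$, and by Eqn. 10 applied conditionally on $Y$,

$$\mathbb ET_1=\mathbb E[A_{u'}(X_{u'})\mid X_u=y]\,w,\qquad\mathbb E|T_1|^2\le\left(\tfrac23+\tfrac43\right)a(u')^2\le2a(u)^2.$$

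By conditional independence of the two factors in $T_2$,

$$\mathbb ET_2=\int_u^{u'}\mathbb E[A_\tau(X_\tau)^2\mid X_u=y]\,w\,d\tau,$$

$$\mathbb E|T_2|^2\le\frac14\,\mathbb E\left[\frac{16\ell^2}{a(\tau)^2}\,\big(2a(\tau)\big)^4\right]\le64\ell^2a(u)^2\le a(u)^2.$$

Eqn. 8 now gives $\mathbb E(T_1+T_2)=A_u(y)w$. Since $T_1$ and $T_2$ are independent,

$$\mathbb E|T_1+T_2|^2=|A_u(y)w|^2+\operatorname{Var}(T_1)+\operatorname{Var}(T_2)\le(1+2+1)\,a(u)^2 .$$

This proves Eqn. 14 for $j+1$.

Almost surely $\hat A^{(j)}=\hat A$ for all large $j$. The vectors $\hat A^{(j)}w$ are bounded in $L^2$ and hence uniformly integrable, so $\mathbb E\hat A=A$. Fatou's lemma gives the norm bound.

Let $c_k$ be the expected number of oracle calls at level $k$. Each node of the tree draws $5/4$ samples on average and makes three calls at level $k-1$. So $c_0=1$ and $c_k\le2(\frac54+3c_{k-1})$, which gives $c_k\le\frac32\,6^k-\frac12$. Since $k\le8\Lambda+1$, we get $c_k\le9\cdot6^{8\Lambda}$. ∎

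### C.2 Proof of Theorem 1

**Second moment.** Condition on $z$, $u$, the bridges and the Poisson times. The factors $H_i$ and $H_i'$ are then independent. By Lemma 2, each satisfies

$$\mathbb E|Hw|^2\le\left(1+\frac2n+\frac4{n^2}\right)|w|^2.$$

Given $z$ and $u$, the number $k+l$ of factors is Poisson with mean $2n\Lambda(u)$. Hence

$$\mathbb E\big[|H'_l\cdots H'_1H_1\cdots H_kw|^2\mid z,u\big]\le e^{(4+8/n)\Lambda(u)}|w|^2 .$$

Multiplying by $\Gamma^2e^{-4\Lambda(u)}B^2$ and using $8\Lambda(u)/n\le\varepsilon$ gives Eqn. 11.

**Mean.** Condition on $u$ and both bridges. Averaging over the calls to Algorithm 1 replaces each $\hat A$ by $A$. Expand $H_1\cdots H_k$ as a sum over increasing subsequences of the Poisson times. The $j$th factorial moment measure of the Poisson process has density $\prod_{i\le j}na(\tau_i)$, which cancels the denominators. The resulting series converges absolutely, and therefore

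$$\mathbb E[H_1\cdots H_k\mid u,X,X']=M_u .$$

Since $A$ is symmetric, the reversed product $H'_l\cdots H'_1$ has conditional mean $(M'_u)^\top$, where $M'_u$ is built from $X'$. The two products are conditionally independent.

If $z\sim q$, then $X$ is the Föllmer process. Given $u$ and $X_u$, the path $X'$ is an independent copy of its continuation. Applying Eqn. 7 to $f$ and to each coordinate of $s$ gives

$$\mathbb E[V\nabla f(z)\mid u,X_u]=\Gamma e^{-2\Lambda(u)}\,\partial S_u(X_u)\,\nabla F_u(X_u).$$

The prefactor is the reciprocal of the density of $u$. Eqn. 9 then gives $\mathbb E[V\nabla f(z)]=\operatorname{Cov}(s,f)$.

**Cost.** The algorithm draws $z'$ once and makes at most $2n\Lambda=16\Lambda^2/\varepsilon$ calls to Algorithm 1 in expectation. The expected number of oracle calls is thus at most $1+144\Lambda^26^{8\Lambda}/\varepsilon$. Since $8\log6<14.335$ and $\Lambda^2e^{-0.665\Lambda}<1.23$, this is at most $1+200e^{15\Lambda}/\varepsilon$. ∎

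The theorem extends to every $f\in C^1$ with $f$ and $\nabla f$ in $L^2(q)$. To see this, multiply $f$ by smooth cutoffs and pass to the limit using Eqn. 11.

## D The Covariance Condition

### D.1 Proof of Proposition 1

Fix a unit vector $w$ and let $m$ be a median of $w\cdot z$. Choose $C^1$ functions $\psi_\pm$ with $\psi_\pm(m)=0$ and $0\le\psi_\pm'\le1$, such that $\psi_+'$ vanishes on $(-\infty,m]$ and $\psi_-'$ vanishes on $[m,\infty)$. Put $f_\pm=\psi_\pm(w\cdot z)$ and $G_\pm=V\nabla f_\pm$.

Each $G_\pm$ vanishes outside an event of probability $1/2$. By Cauchy–Schwarz, $|\mathbb EG_\pm|^2\le\frac12\mathbb E|G_\pm|^2$. It follows that

$$|\mathbb EG_\pm|^2\le\operatorname{Var}(G_\pm)\le C\,\mathbb E|\nabla f_\pm|^2\le C/2 .$$

Hence $|\operatorname{Cov}(s,f_++f_-)|^2\le2C$. Now let $\psi'_\pm$ increase to the indicators of the two open half-lines. Then $f_++f_-\to w\cdot z-m$ in $L^2$, so $|\operatorname{Cov}(s,z)w|^2\le2C$. ∎

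### D.2 Proof of Theorem 2

The potential of $q^{t,h}$ has Hessian between $(t-1)I$ and $(t+1)I$. The Cramér–Rao and Brascamp–Lieb inequalities give

$$\operatorname{Cov}(q^{t,h})\succeq\frac I{1+t}\quad(t>0),\qquad\operatorname{Cov}(q^{t,h})\preceq\frac I{t-1}\quad(t>1).$$

So $\chi\ge1$, and the supremum defining $\chi$ may be restricted to $t\le3$.

(i) Letting $t\downarrow0$ with $h=0$, Fatou's lemma shows that $q$ has a finite second moment. With $t=u/(1-u)$,

$$A_u(y)=(1+t)^2\operatorname{Cov}(q_{u,y})-(1+t)I\succeq0 .$$

For $t\le3$ this matrix is at most $16\chi I$. For $t\ge3$ it is at most $\frac{2(1+t)}{t-1}I\preceq4I$. Finally $\|A_1\|\le2$. Thus $a\equiv16\chi$ is admissible.

(ii) For the parameter $h$ we have $s=z$. Applying Proposition 1 to each tilt gives the lower bound.

For the upper bound, fix a tilt with $t\le3$ and change variables to $\tilde z=2z$. The new potential has Hessian norm at most $1$. A tilt of a tilt is again a tilt, so the new tilted covariances have norm at most $4\chi$. Part (i) gives $\Lambda=64\chi$ and $\Gamma\le e^{128\chi}$. In the new variables $B=1/2$ and gradients of $f$ are halved. Theorem 1 with $\varepsilon=1$ then gives the constant $e\Gamma^2/16\le e^{256\chi}$. ∎

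## E Mixture Distributions

### E.1 The auxiliary variable

For each edge, the matrix

$$\begin{pmatrix}JI&\Theta_{ij}\\\Theta_{ij}^\top&JI\end{pmatrix}$$

is positive semidefinite with norm at most $2J$. Let $Rx$ be the vector obtained by applying its square root to $(x_i,x_j)$ and stacking over the edges. Then $\|R\|^2\le2\Delta J$, and for one-hot labels

$$\tfrac12|Rx|^2=J|E|+\sum_{ij\in E}x_i^\top\Theta_{ij}x_j .$$

Given $x$, draw $y\sim\mathcal N(Rx,I)$ independently of $z$. The joint density of $(x,y)$ is proportional to $\exp\big((h+R^\top y)\cdot x-|y|^2/2\big)$. So given $y$, the pairs $(x_i,z_i)$ are independent. The conditional mean $m=m(y)=\mathbb E[x\mid y]$ is the sitewise softmax of $h+R^\top y$.

We apply Theorem 1 to the law of $y$. In the notation of Sec. B,

$$r_u(y)\propto\sum_x\exp\left((h+R^\top y)\cdot x+\tfrac{1-u}2|Rx|^2\right).$$

Therefore

$$A_u(y)=R\,\operatorname{Cov}\big(\pi_{h+R^\top y,\,(1-u)\Theta}\big)\,R^\top,\qquad0<u\le1 .$$

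Assumption 1 holds with $a\equiv\Lambda=2\Delta J\chi$, and $\Gamma=(e^{2\Lambda}-1)/(2\Lambda)$.

To sample the tilt indexed by $(u,y)$, draw $x'\sim\pi_{h+R^\top y,(1-u)\Theta}$ and then draw from $\mathcal N\big(y+(1-u)Rx',(1-u)I\big)$. A product with $A_1$ takes linear time, because $R$ is sparse and the covariance at $u=1$ is block diagonal.

### E.2 Transport at a single site

We use the pairwise fields of [2]. Fix a site $i$ and two components $k,l$ with distinct means. Let $e$ be the unit vector along $\mu_{ik}-\mu_{il}$, and put

$$c=\tfrac12|\mu_{ik}-\mu_{il}|,\qquad\omega=e\cdot\big(z_i-\tfrac12(\mu_{ik}+\mu_{il})\big).$$

Let $\phi_\perp$ be the density of the coordinates orthogonal to $e$, which is the same under both components. With $\Phi$ and $\phi$ the standard Normal distribution function and density, define

$$\mathcal F_{kl}(z_i)=\big[\Phi(\omega+c)-\Phi(\omega-c)\big]\,\phi_\perp\,e .$$

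For equal means set $\mathcal F_{kl}=0$. Integration by parts gives $\int\nabla_if\cdot\mathcal F_{kl}\,dz_i=\mathbb E_kf-\mathbb E_lf$, where $\mathbb E_k$ averages $z_i$ over component $k$.

Let $p_i$ be the density of $z_i$ given $y$, and define $g\in\mathbb R^{NK}$ by

$$g_{ik}=\sum_l\frac{m_{ik}m_{il}}{p_i(z_i)}\,\mathcal F_{kl}(z_i)\cdot\nabla_if(z).$$

Let $\mathcal G_i$ be the $\sigma$-field generated by $y$ and $(x_j,z_j)_{j\ne i}$. Then

$$\mathbb E[g_i\mid\mathcal G_i]=\mathbb E[(x_i-m_i)f\mid\mathcal G_i], \tag{15}$$

since the $k$th coordinate of each side equals $\sum_lm_{ik}m_{il}(\mathbb E_kf-\mathbb E_lf)$.

For $\omega\ge0$ we use $p_i\ge m_{ik}\,\phi(\omega-c)\,\phi_\perp$. The Mills ratio is decreasing, so

$$\frac{m_{ik}m_{il}|\mathcal F_{kl}|}{p_i}\le\frac{1-\Phi(\omega-c)}{\phi(\omega-c)}\le\frac1{\phi(c)}\le\sqrt{2\pi}\,e^{\delta^2/8}.$$

The case $\omega\le0$ is symmetric. Consequently

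$$|g|^2\le2\pi K^3e^{\delta^2/4}\,|\nabla f|^2. \tag{16}$$

### E.3 Proof of Theorem 3

The required gradient is $\operatorname{Cov}(s(x),f(z))$, where $s(x)=\big(x,(x_ix_j^\top)_{ij\in E}\big)$. Let $Q$ be the Jacobian of this quadratic map. We use three facts about it:

- $s(x)-s(m)=Q\big(\frac{x+m}2\big)(x-m)$.
- The columns of $Q$ belonging to site $i$ do not depend on the argument at site $i$.
- On the product of simplices, $|Qw|^2\le|w|^2+2\sum_{ij\in E}(|w_i|^2+|w_j|^2)\le(1+2\Delta)|w|^2$.

By conditional independence, $\mathbb E[s(x)\mid y]=s(m(y))$. The Jacobian of this function of $y$ is $Q(m)\operatorname{Cov}(x\mid y)R^\top$, whose norm is at most $B=\sqrt{1+2\Delta}\,\chi\|R\|$.

Run Algorithm 2 at $y$ with the score $s(m(y))$ and $\varepsilon=1$. This gives a matrix $V$ that is independent of $(x,z)$ given $y$. Our estimator is

$$G=Q\left(\tfrac{x+m}2\right)g+VRg .$$

It is a random matrix, chosen without reference to $f$, applied to $\nabla f(z)$.

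By Eqn. 15 and the first two facts, the first term has mean $\mathbb E\operatorname{Cov}(s(x),f\mid y)$. For the second term, let $F(y)=\mathbb E[f\mid y]$. This is a test function of $y$, and

$$\nabla F(y)=R\,\mathbb E[(x-m)f\mid y]=R\,\mathbb E[g\mid y].$$

By Theorem 1, the second term has mean $\operatorname{Cov}(s(m(y)),F(y))$. The law of total covariance shows that $G$ is unbiased.

By Eqn. 11 and $\chi\|R\|^2\le\Lambda$,

$$\|G\|_{L^2}\le\sqrt{1+2\Delta}\,\big(1+\sqrt e\,\Gamma\Lambda\big)\|g\|_{L^2}\le\sqrt{1+2\Delta}\;e^{2\Lambda}\|g\|_{L^2}.$$

Eqn. 16 gives the stated bound. The cost follows from Theorem 1 and Sec. E.1. ∎

### E.4 Proof of Corollary 1

Ding, Song and Sun [15] prove that for ferromagnetic couplings and any real fields, $\operatorname{Cov}(\sigma_i,\sigma_j)$ is at most its value at zero field. It is nonnegative by the FKG inequality. Its zero-field value increases with the couplings by Griffiths' inequality. The operator norm is monotone on entrywise nonnegative matrices. Hence $\|\operatorname{Cov}(\sigma)\|\le\chi_0$ for all fields and all couplings $\beta J_{ij}$ with $\beta\in[0,1]$.

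In one-hot coordinates, $\|\Theta_{ij}\|=2J_{ij}$ and $\|\operatorname{Cov}(x)\|=\frac12\|\operatorname{Cov}(\sigma)\|$. Theorem 3 therefore applies with $\Lambda=2\Delta J\chi_0$ and $\delta=2\rho$. The gradient with respect to the Ising parameters is the image of the one-hot gradient under a linear map of norm at most $2$. This proves the bound in (i).

For the running time we use two published results.

- Chen and Eldan [11] consider Ising models with an interaction matrix of bounded norm, and with covariance bounded in operator norm for all fields and all scalings $\beta\in[0,1]$. They show that each step of Glauber dynamics contracts relative entropy by a factor $1-c/N$, where $c>0$ depends only on these two bounds. In our setting the mixing time at field $h'$ is therefore $t_{\rm mix}=\mathcal O\big(N\log(N+|h'|_1)\big)$.
- Propp and Wilson [20] show that for a ferromagnetic Ising model on $N$ sites, monotone coupling from the past returns an exact sample after $\mathcal O(t_{\rm mix}\log N)$ updates in expectation.

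The times and coin flips in Algorithms 1 and 2 do not depend on the states. Given them, each state at which we call the sampler has the law of $X_u$ for some $u$. Here $X_u$ is distributed as $uRx+\mathcal N(0,uI)$. The field passed to the sampler thus satisfies $\mathbb E|h'|_1=\mathcal O(N)$. By Jensen's inequality, each sample costs $\mathcal O(N\log^2N)$ in expectation. The expected number of samples, including the initial one, is $\mathcal O(1)$. This completes (i).

For (ii), keep only the derivatives with respect to the fields, for which $s=\sigma$. The proof of Proposition 1 does not require $s$ to be a function of $z$. Since $\operatorname{Cov}(\sigma,z)=\rho\operatorname{Cov}(\sigma)$, it gives $C\ge\rho^2\chi_0^2/2$. ∎

## F Details for the Examples

**Two separated modes.** Unbiasedness for all test functions forces

$$\mathbb E[V\mid z]=v(z):=\frac1{q(z)}\int_z^\infty y\,q(y)\,dy .$$

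Since $\mathbb E|z|\ge\rho$ and $q(0)=\phi(\rho)$, we have $v(0)\ge\rho/(2\phi(\rho))\ge\rho e^{\rho^2/2}$. Conditioning on $z$ gives $\operatorname{Var}(Vf')\ge\operatorname{Var}(vf')$. As the support of $f'$ shrinks to the origin, $\operatorname{Var}(vf')/\mathbb E(f')^2$ tends to $v(0)^2\ge\Lambda e^\Lambda$.

**The oscillating potential.** Every tilt is a product measure. Each factor is a Normal density of variance at most $1$ multiplied by $e^{-\cos kz}$ and renormalized, so it has variance at most $e^2$. Also $\|\nabla^2U\|\le1+k^2$. Theorem 2 therefore applies after rescaling.

For the Langevin derivative it suffices to take $D=1$. Let $dZ=-U'(Z)\,dt+\sqrt2\,dW$ be stationary, with generator $\mathcal A$. The derivative with respect to the starting point is $\mathcal J_t=\exp\big(-\int_0^tU''(Z_\tau)\,d\tau\big)$. By the Feynman–Kac formula,

$$\mathbb E\mathcal J_t^2=\big\langle1,e^{t(\mathcal A-2U'')}1\big\rangle_{L^2(q)}.$$

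Put $p(z)=\cos kz$ and $\psi=e^{2p}$, which is positive and bounded. Positivity of the semigroup and Jensen's inequality for its spectral measure give $\mathbb E\mathcal J_t^2\ge c\,e^{\lambda t}$, with $c>0$ and

$$\lambda=-\frac{\mathbb E_q[(\psi')^2+2U''\psi^2]}{\mathbb E_q\psi^2}.$$

After an integration by parts, $\lambda$ is a positive multiple of

$$\int\big(2(p')^2-2zp'-2\big)\,e^{3p}\,\phi(z)\,dz .$$

The first term is of order $k^2$ and the others are $\mathcal O(k)$. Hence $\lambda>0$ for large $k$.
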